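# Condition Numbers Multiply in Deterministic Minimax Optimization under the Two-Sided Polyak-Łojasiewicz Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the first-order oracle complexity of smooth minimax optimization under a two-sided Polyak-Łojasiewicz (PŁ) inequality with condition numbers $\kappa_1$ and $\kappa_2$. When both exceed an absolute constant and the dimension is sufficiently large, we prove that every deterministic algorithm needs $\Omega(\kappa_1\kappa_2)$ queries to halve the duality gap. A proximal gradient descent ascent method halves it with $O(\kappa_1\kappa_2)$ queries, so the bound is tight. Earlier results give a lower bound of order $\kappa_1+\kappa_2$, and strongly convex-strongly concave problems have complexity of order $\sqrt{\kappa_1\kappa_2}$. The main difficulty is to obstruct each player's progress without creating a spurious stationary point for either of them. We do so with a bounded perturbation of a quadratic saddle whose approximate stationary points take arbitrarily many queries to find.

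## 1 Introduction

Many minimax problems $\min_x\max_y F(x,y)$ in machine learning are neither convex in $x$ nor concave in $y$. The *two-sided PŁ* (2PŁ) condition of Yang, Kiyavash and He [16] describes a class of such problems that gradient methods still solve globally and at a linear rate. It requires each player's suboptimality to be controlled by that player's own gradient, with condition numbers $\kappa_1$ for $x$ and $\kappa_2$ for $y$.

Das, Schölkopf and Muehlebach [6] analyzed sampling without replacement on this class. For $n$ components, $K$ epochs and $\kappa=\max\{\kappa_1,\kappa_2\}$, they proved that alternating gradient descent ascent (AGDA) with random reshuffling converges at the rate
$$\tilde O\big(e^{-K/365\kappa^3}+1/nK^2\big).$$
They obtained the same exponential term under adversarial shuffling. They matched the second term with lower bounds from minimization, but this comparison does not address the $\kappa^3$ epochs needed before the first term becomes small. We ask how much of this cost is inherent in the problem class.

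Acceleration lowers the cost to $\kappa_1\kappa_2$ up to logarithmic factors [4]. The lower bound for PŁ minimization [18], applied to separable objectives, gives only $\kappa_1+\kappa_2$. A product lower bound is known when only the maximizing player satisfies a PŁ inequality [14]. The two-sided class is much more rigid. It has strong duality, either player can solve its own problem globally, and an algorithm may work on the primal problem, the dual problem, or both.

### 1.1 Contributions

**A product lower bound:** For $\kappa_1,\kappa_2$ above an absolute constant and in sufficiently high dimension, every deterministic first-order algorithm needs $\Omega(\kappa_1\kappa_2)$ queries to halve the duality gap of a smooth 2PŁ objective (Theorem 1). This is our main result.

**A matching upper bound:** A short analysis based on known smoothing techniques shows that $O(\kappa_1\kappa_2)$ queries suffice, with no logarithmic factor (Theorem 2).

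**The optimal exponent under adversarial shuffling:** Among deterministic methods with guarantees that are uniform in $n$, the $\kappa^3$ in the exponential term can be replaced by $\kappa_1\kappa_2$, and by nothing of smaller order.

The bounds match for a constant-factor reduction of the gap. For a reduction by a factor $\varepsilon$, the upper bound has an additional $\log(1/\varepsilon)$, which we do not prove to be necessary.

## 2 Notation and Preliminaries

We write $z=(x,y)$ and use $|\cdot|$ for the Euclidean norm.

**Assumption 1 (Smoothness).** The gradient $\nabla F$ is $l$-Lipschitz.

**Assumption 2 (2PŁ condition).** The values $\Phi(x)=\max_yF(x,y)$ and $\Psi(y)=\min_xF(x,y)$ are attained, $F$ has a saddle point, and for some $0<\mu_1,\mu_2\le l$,
$$|\nabla_xF(x,y)|^2\ge2\mu_1[F(x,y)-\Psi(y)],\qquad |\nabla_yF(x,y)|^2\ge2\mu_2[\Phi(x)-F(x,y)].$$

We set $\kappa_i=l/\mu_i$. Progress is measured by the duality gap and by the Lyapunov function of [16, 6]:
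$$\Delta(z)=\Phi(x)-\Psi(y),\qquad V(z)=\Phi(x)-\min\Phi+\tfrac1{10}[\Phi(x)-F(z)].$$

A *deterministic algorithm* queries points $z$ and receives $F(z)$ and $\nabla F(z)$. Its queries and its output are arbitrary functions of the problem parameters and the earlier answers.

## 3 Lower Bound for Two-Sided PŁ Objectives

**Theorem 1 (Product lower bound).** *There are absolute constants $c,C>0$ with the following property. Let $l,\mu_1,\mu_2,\Delta_0>0$ with $\kappa_1,\kappa_2\ge C$, and let the dimensions of $x$ and $y$ be sufficiently large in terms of $\kappa_1,\kappa_2$. For every deterministic algorithm making at most $c\kappa_1\kappa_2$ queries, there is an $F$ satisfying Assumptions 1 and 2, with $\Delta(0)=\Delta_0$, on which the output $\hat z$ satisfies*
$$\Delta(\hat z)\ge\tfrac45\Delta(0),\qquad V(\hat z)\ge\tfrac23V(0).$$

*Proof outline.* The complete proof is in Appendices A to C. We build an objective in which each query reveals at most one new level of coordinates. It has three ingredients.

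First, the player $x$ must discover $m\asymp\kappa_1$ *markers* in sequence in order to lower a height $p$. Each marker is locked until $y$ has traversed a row of $m'\asymp\kappa_2$ *keys*. Symmetrically, $y$ has $m'$ markers that lower a height $p'$, each locked by $m$ keys belonging to $x$. Both the primal and the dual route therefore take about $mm'$ queries.

Second, the two players jointly rotate a point $w=(b,b')$ on a sphere. Until substantial progress has been made, the objective, up to penalty terms, equals $p^2$ when $b=0$ and $-p'^2$ when $b'=0$. Against any fixed $y$, the player $x$ can thus descend by rotating $w$, even when its next marker is locked.

Third, this descent fails at $b=0$. A closed lock leaves a point there that is stationary in $x$ but not optimal, which violates Assumption 2. We remove it with a small perturbation that is switched on by the closed lock. The perturbation keeps the gradient away from zero outside a set that takes too many queries to reach, and on that set we unlock the marker. It may create stationary points for $y$, but it is active only while the keys supply $y$ with a sufficiently large gradient. $\square$

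**Comparison with strongly convex-strongly concave objectives:** That class has complexity of order $\sqrt{\kappa_1\kappa_2}\log(1/\varepsilon)$ [9, 19, 10]. Replacing strong convexity and concavity by PŁ inequalities therefore squares the dependence on the condition numbers.

**Comparison with one-sided PŁ objectives:** The lower bound of Pan and Li [14] concerns approximate stationarity for objectives that are PŁ in $y$ and general nonconvex in $x$. Theorem 1 requires the PŁ inequality in $x$ for every $y$, including values of $y$ far from any best response.

## 4 A Matching Upper Bound

**Algorithm 1 (Proximal GDA).** Given $z_0$, do the following for $k=0,\dots,\lceil12\kappa_1\rceil-1$.

1. Let $G(x,y)=F(x,y)+l|x-x_k|^2$.
2. Starting from $z_k$, take $\lceil1540\kappa_2\rceil$ simultaneous steps
$$(x,y)\leftarrow\Big(x-\frac{\nabla_xG}{3l},\ y+\frac{\nabla_yG}{24l}\Big).$$
3. Let $z_{k+1}$ be the point queried in these steps with the smallest $|\nabla G|$.

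Return the point $z_k$, $k\ge1$, that minimizes
$$\rho_k=\frac{|\nabla_xF(z_k)|^2}{2l}+\frac{|\nabla_yF(z_k)|^2}{2\mu_2}.$$

**Theorem 2 (Convergence of proximal GDA).** *Under Assumptions 1 and 2, Algorithm 1 makes $O(\kappa_1\kappa_2)$ queries and returns $\hat z$ with $\Delta(\hat z)\le\Delta(z_0)/2$. For $\varepsilon\le1/2$, restarting it gives $\Delta(\hat z)\le\varepsilon\Delta(z_0)$ after $O(\kappa_1\kappa_2\log(1/\varepsilon))$ queries.*

The proof is in Appendix D. The proximal reduction is used in [4], and the inner potential is of the type used in [20, 17]. We include the argument to obtain a bound without logarithms of the condition numbers.

**Consequences for adversarial shuffling:** Let $F=\frac1n\sum_if_i$. One epoch computes $\nabla F$ at a point, whatever the order of the data. Theorem 2 then gives
$$\Delta\le2e^{-cK/\kappa_1\kappa_2}\Delta(z_0)$$
after $K$ epochs, for every $n$ and every ordering.

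Conversely, take $f_i=F$ with $F$ from Theorem 1. The gradient variance is zero, and any deterministic method needs $\Omega(\kappa_1\kappa_2)$ component evaluations. For $n=1$, a method using $O(1)$ evaluations per data point therefore needs $\Omega(\kappa_1\kappa_2)$ epochs. So the exponent has the optimal order among guarantees that, like Theorem 3 of [6], are uniform in $n$ and have an absolute prefactor.

## 5 Conclusion

In high dimension and for large condition numbers, halving the duality gap of a smooth 2PŁ objective takes $\Theta(\kappa_1\kappa_2)$ deterministic queries. Three questions remain open here. They are whether the lower bound gains a factor $\log(1/\varepsilon)$, whether it holds for arbitrary randomized algorithms, and whether it holds in moderate dimension. Our construction uses dimension $\exp(O(\kappa_1\kappa_2\log(\kappa_1\kappa_2)))$.

# Appendix

## A Notation

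Let $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$, applied coordinatewise to vectors. Matrices carry the Frobenius norm. Fix a $C^\infty$ function $\psi$ with $\psi=0$ on $(-\infty,0]$, $\psi=1$ on $[1,\infty)$, $\psi'>0$ on $(0,1)$ and $\psi(1/2)=1/2$. Let $\chi(t)=1-\psi(t-2)$.

A map is *$A$-regular* if it is $A$-Lipschitz and its derivative is $A^2$-Lipschitz. It is *regular* if $A$ is an absolute constant. Compositions of regular maps are regular, and a product of two $A$-regular functions bounded by $O(1)$ is $O(A)$-regular. If $f\ge0$ has an $A^2$-Lipschitz gradient, then $|\nabla f|^2\le2A^2f$. For such $f$,
$$\psi(f),\quad\psi(f-1)\quad\text{and}\quad\chi(f)\quad\text{are }O(A)\text{-regular}.\tag{A.1}$$

In a *leveled space*, each coordinate is assigned a level in $\{1,2,\dots\}$. We write $\mathcal V_t$ for the set of vectors supported on levels at most $t$.

## B Useful Lemmas

We begin with the standard resisting oracle argument [13, 3], allowing several coordinates per level.

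**Lemma B.1 (Resisting oracle).** *Let $F$ be defined on a leveled space $\mathbb R^{d_x}\times\mathbb R^{d_y}$, with $\nabla F(\mathcal V_t)\subseteq\mathcal V_{t+1}$ for $1\le t<T$. Consider a deterministic algorithm making $T-1$ queries in dimensions at least $d_x+T$ and $d_y+T$. There are matrices $U_x,U_y$ with orthonormal columns such that its output on $F(U_x^\top x,U_y^\top y)$ satisfies $(U_x^\top\hat x,U_y^\top\hat y)\in\mathcal V_T$.*

*Proof.* Treat the output as query $T$, and fix the columns of level 1 in advance. After query $t<T$, choose the columns of level $t+1$ orthogonal to all earlier columns and to all queries so far. After query $T$, choose all remaining columns in the same way. Then query $t$ projects into $\mathcal V_t$. For $t<T$, its answer involves only columns of level at most $t+1$, so later choices do not change it. $\square$

The next lemma gives a sparse map without accessible fixed points, in the spirit of [8, 12].

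**Lemma B.2 (Sparse selector).** *For $N\ge2$ and $e\in[0,\infty)^N$, put $e_0=3$, $e_{N+1}=0$ and*
$$I_j=e_{j-1}+3e_j+9e_{j+1},\qquad \sigma_j(e)=\chi\Big(\sum_{i>j}e_i\Big)\,\psi(I_j-1).$$

*(a) All but at most 119 of the functions $\sigma_j$ vanish in a neighborhood of any given $e$.*

*(b) If $e_N=0$ and $\sum_{j:\sigma_j=0}e_j\le1/100$, then some $j$ has $\sigma_j=1$ and $e_j<3$.*

*Proof.* (a) Call $j$ active if $\sum_{i>j}e_i\le3$ and $I_j\ge1$. Every other $\sigma_j$ vanishes near $e$. Let $j_0$ be the first active index. At most 39 indices $i>j_0$ have $e_i\ge1/13$, and every active $j\ge j_0+2$ is within distance 1 of such an index.

(b) Suppose instead that $\sigma_j=1$ always implies $e_j\ge3$. Some $\sigma_j$ is positive, since otherwise $\sum_{i\ge1}e_i\le1/100$ and $I_1\ge3$ would give $\sigma_1=1$. Let $j$ be the last index with $\sigma_j>0$, so that $\sum_{i>j}e_i\le1/100$.

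We have $e_j\le1$, because either $j=N$, or $\sigma_{j+1}=0$ forces $I_{j+1}\le1$. Hence $\sigma_j<1$, which gives $I_j<2$ and $e_{j-1}<2$. Therefore $j\ge2$ and $\sigma_{j-1}<1$. Since $\sum_{i\ge j}e_i\le2$, this gives $I_{j-1}<2$. But then $I_j\le I_{j-1}/3+9e_{j+1}<1$, contradicting $\sigma_j>0$. $\square$

We now turn this map into a potential. The difficulty is that a potential also exerts forces on the inputs of the selector. We absorb these unknown forces using copies with different quadratic offsets, an idea due to Bernasconi and Castiglioni [1].

**Lemma B.3 (Hidden stationary points).** *There is an absolute constant $c_1>0$ with the following property. For every $N\ge2$ there are a leveled space $\mathcal A$ and regular functions $E,\lambda$ on $\mathcal A\times\mathcal A$, with $|E|=O(1)$ and $0\le\lambda\le1$, such that:*

*(a) $W(a,b)=|a|^2-|b|^2+E(a,b)$ satisfies $|\nabla W|\ge c_1$ wherever $\lambda<1$.*

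*(b) For $1\le t<N$, $\nabla E(\mathcal V_t)\subseteq\mathcal V_{t+1}$, and both $\lambda$ and $\nabla\lambda$ vanish on $\mathcal V_t$.*

*Proof.* **Step 1: An inner map.** For $r\in\mathbb R^N$, let
$$S(r)=2\chi(|r|^2/1000)\,\sigma(r_1^2,\dots,r_N^2).$$
By Lemma B.2(a) and (A.1), $S$ is regular and $|S|\le22$. Also $S=0$ for $|r|\ge55$. We claim that
$$r_N=0\quad\Longrightarrow\quad|r-S(r)|\ge1/10.\tag{B.1}$$
This is clear for $|r|\ge44$. Otherwise $S=2\sigma$. By Lemma B.2(b), either $\sum_{j:S_j=0}r_j^2>1/100$, or some $j$ has $S_j=2$ and $|r_j|<\sqrt3$. Both cases give (B.1).

**Step 2: The potential.** Let $J$ be an integer to be chosen. Take variables $s_{ji},r_{ji}\in\mathbb R^N$ for $1\le j\le N$ and integers $|i|\le J$. Their $k$-th coordinates have level $\max\{j,k\}$. Define
$$e_j=1200\sum_i|s_{ji}|^2,\qquad G_j=\sum_i\chi(|s_{ji}|^2)\langle s_{ji},S(r_{ji})\rangle,$$
$$E=-\sum_j\sigma_j(e)G_j,\qquad W=\sum_{j,i}\langle s_{ji},\,r_{ji}+i\,s_{ji}\rangle+E.$$
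Put $\omega_j=-1200\sum_hG_h\,\partial\sigma_h/\partial e_j$. With $s=s_{ji}$ and $r=r_{ji}$,
$$\nabla_sW=r+2(i+\omega_j)s-\sigma_j\big[\chi(|s|^2)S(r)+2\chi'(|s|^2)\langle s,S(r)\rangle s\big].\tag{B.2}$$

**Step 3: The gradient is large on $\mathcal V_{N-1}$.** Suppose that $|\nabla W|<1/400$ at a point of $\mathcal V_{N-1}$.

If the $i$-th term of $G_j$ is nonzero, then $|s|\le2$ and $|r|\le55$, so (B.2) gives $|i+\omega_j||s|=O(1)$. That term is therefore $O(1/(1+|i+\omega_j|))$. Summing over $i$ gives $|G_j|=O(\log(J+2))$ for every $j$. By Lemma B.2(a), also $|\omega_j|=O(\log(J+2))$. The implied constants do not depend on $J$ or $N$, so we can fix an absolute $J$ for which $|\omega_j|\le J$.

If $\sigma_j=0$, then $\nabla_{r_{ji}}W=s_{ji}$. Thus $\sum_{j:\sigma_j=0}e_j\le1200/400^2<1/100$. Lemma B.2(b) provides a $j$ with $\sigma_j=1$ and $|s_{ji}|<1/20$ for all $i$. Choose $i$ with $|i+\omega_j|\le1/2$. Then (B.1) and (B.2) give $|\nabla_sW|\ge1/10-1/20$, a contradiction.

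**Step 4: Conclusion.** Since $J$ is absolute, Lemma B.2(a) and (A.1) show that $E$ is bounded and regular. On $\mathcal V_t$, both $\sigma_j(e)$ and $S_j(r)$ vanish locally for $j\ge t+2$. Both depend on their variables only through squares of coordinates. Hence $\nabla E(\mathcal V_t)\subseteq\mathcal V_{t+1}$.

Now substitute $a_{ji}+b_{ji}=s_{ji}$ and $a_{ji}-b_{ji}=r_{ji}+i\,s_{ji}$. This preserves levels, is bi-Lipschitz with absolute constants, and puts $W$ in the stated form. Let $\ell$ be the norm of the level-$N$ part of $(a,b)$. Because $\nabla W$ is $O(1)$-Lipschitz, Step 3 gives an absolute $c_1$ with $|\nabla W|\ge c_1$ whenever $\ell\le c_1$. Take $\lambda=\psi(\ell^2/c_1^2)$. $\square$

The last lemma parametrizes rotations so that the singularities of the parametrization are out of reach. Its first step discretizes the parallel transport map of [15].

**Lemma B.4 (Rotations with hidden singularities).** *Let $\mathbb R^d$ be leveled, $N\ge2$ and $\delta_0>0$. There are a leveled space $\mathcal U$ and regular maps $R:\mathcal U\to SO(d)$ and $\beta:\mathcal U\to[0,1]$, with $|\nabla\beta|\le\delta_0$, such that:*

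*(a) If $\beta(u)<1$ and $X$ is skew-symmetric, there is a direction of norm $O(|X|)$ along which the derivative of $R$ at $u$ equals $XR(u)$.*

*(b) Let $1\le t<N$ and $u\in\mathcal V_t$. Then $\beta(u)=0$, $\nabla\beta(u)=0$, and $R(u)$ fixes the basis vectors of level above $t$. Moreover, $\nabla_u\langle g,R(u)h\rangle\in\mathcal V_{t+1}$ for all $g,h\in\mathcal V_{t+1}$.*

*Proof.* **Step 1: A long product.** For $A=(A_1,\dots,A_M)\in\mathfrak{so}(d)^M$, let $\Pi(A)=\prod_j\exp(A_j/\sqrt M)$. On skew-symmetric matrices, the first two derivatives of $\exp$ have norm at most 1. Since $\sum_j|\dot A_j|\le\sqrt M|\dot A|$, the map $\Pi$ is 1-regular. Its derivative satisfies
$$\dot\Pi\,\Pi^{-1}=M^{-1/2}\sum_jO_jL_j\dot A_j,\qquad L_jY=\int_0^1e^{sA_j/\sqrt M}\,Y\,e^{-sA_j/\sqrt M}\,ds.$$
Here $O_j$ is conjugation by the first $j-1$ factors, which is an isometry. If $|A|\le\sqrt M/2$, then $\|L_j-I\|\le1/2$. The choice $\dot A_j=M^{-1/2}(O_jL_j)^{-1}X$ then gives $\dot\Pi=X\Pi$ with $|\dot A|\le2|X|$.

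**Step 2: Keeping $A$ bounded.** Let $u=(u_1,\dots,u_{2N+1})$ with $u_k\in\mathfrak{so}(d)^M$, and let $\Lambda\ge3$. Fix a smooth nondecreasing $f\le2$ that is the identity on $[0,1]$ and constant on $[2,\infty)$. Fix a smooth $\nu:\mathbb R\to[0,1]$ supported in $[-1,1]$ and equal to 1 on $[-\frac12,\frac12]$. Define
$$\rho^2=\Lambda^2+\sum_k\Lambda^{2k+2}f\big(|u_k|^2/\Lambda^{2k+2}\big),\qquad\tau=\log_\Lambda\rho,\qquad A(u)=\sum_k\nu(\tau-k)\,u_k.$$

The Hessian of $\rho^2$ is $O(1)$, so $|\nabla\tau|=O(1/(\rho\log\Lambda))$ and $\|\nabla^2\tau\|=O(1/\rho^2)$. At most three indices $k$ satisfy $|\tau-k|\le1$, and for these $|u_k|\le\rho\le\Lambda^{k+1}$. Hence $A$ is regular, $|A|\le3\Lambda^{2N+2}$, and
$$\dot A=\sum_k\nu(\tau-k)\,\dot u_k+O(|\dot u|/\log\Lambda).$$

Set $\beta=\psi(\tau-2N)$ and $R=\Pi\circ A$. Choose $\Lambda$ so large that the error term is at most $|\dot u|/2$ and $|\nabla\beta|\le\delta_0$. Then choose $M\ge36\Lambda^{4N+4}$.

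If $\beta<1$, then $1\le\tau<2N+1$, so some $k$ has $\nu(\tau-k)=1$. The derivative of $A$ in $u_k$ then has an inverse of norm at most 2. Together with Step 1, this proves (a).

**Step 3: Levels.** Give an $(i,j)$ matrix entry of $u_k$ the level $\max\{\text{level}(i),\text{level}(j),\lceil k/2\rceil\}$. If $u\in\mathcal V_t$, then $u_k=0$ for $k>2t$, so $\tau\le2t+2\le2N$. The assertions about $\beta$ and $R(u)$ follow.

A coordinate of level at least $t+2$ is zero at $u$, so the derivative of $\tau$ along it vanishes. If $\lceil k/2\rceil\ge t+2$, then $\nu(\tau-k)=0$ and the derivative of $A$ vanishes too. Otherwise one matrix index, say $i$, has level at least $t+2$. The derivative of $\langle g,Rh\rangle$ is then a combination of terms $\tilde g_i\tilde h_j-\tilde g_j\tilde h_i$, where $\tilde g,\tilde h$ are images of $g,h$ under rotations that preserve $\mathcal V_{t+1}$. These terms are zero. $\square$

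## C Analysis of the Hard Instance

We now prove Theorem 1. Let $m,m'$ be multiples of 8. Let $\theta>0$ be a sufficiently small absolute constant, and let $0<\gamma\le\theta/128$ be another. Set
$$T=\lfloor\theta mm'/128\rfloor,\qquad N=T+1,\qquad\delta=\gamma/\sqrt m,\qquad\delta'=\gamma/\sqrt{m'},$$
and assume $T\ge2$. In this appendix, $O(\cdot)$ hides constants that do not depend on $\theta$ or $\gamma$. The constants $c,C>0$ may depend on them, but not on $m,m'$.

**Step 1: Construction.** Take $\mathcal A,E,\lambda$ from Lemma B.3. Take $\mathcal U,R,\beta$ from Lemma B.4, applied to $\mathcal A\times\mathcal A$ with $\delta_0=\gamma^2/\sqrt{mm'}$.

The variables are $x=(\xi,k,a,u)$ and $y=(\xi',k',a',u')$, where
$$\xi\in\mathbb R^m,\quad k\in\mathbb R^{m'\times m},\quad\xi'\in\mathbb R^{m'},\quad k'\in\mathbb R^{m\times m'},\quad a,a'\in\mathcal A,\quad u,u'\in\mathcal U.$$
The $\xi_j$ are the markers of $x$, and row $j$ of $k'$ holds the keys for $\xi_j$. A prime on a quantity defined below denotes its counterpart under the exchange of all primed and unprimed variables and parameters. Gradients and regularity refer to the Euclidean norm
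$$|x|^2=\frac{|\xi|^2}m+\frac{|k|^2}{mm'}+|a|^2+|u|^2$$
and its counterpart for $y$.

Fix $w_0\in\mathcal V_1\subset\mathcal A\times\mathcal A$ with $|w_0|^2=5/4$. The shared point on the sphere is
$$w=(b,b')=R(u)R(u')w_0.$$

Progress is measured by
$$\pi=\frac2m\sum_j\psi(\xi_j/2),\qquad\Theta=\pi+\pi'+\beta(u)+\beta(u').$$

With $\xi_0=k'_{j0}=1$, the locks are described by
$$\eta_j=\frac8{m'}\sum_{i=1}^{m'}\psi(k'_{j,i-1})\,\psi\Big(\frac{k'_{ji}+2}4\Big),\qquad d_j=\Big(4\psi(2\xi_{j-1})-\eta_j-\frac{4\Theta}\theta\Big)_+,\qquad D=\sum_{j=1}^md_j^2.$$
Note that $d_j=0$ if all keys in row $j$ are at least 1, and that $D=0$ if $\Theta\ge\theta$.

Fix a smooth $\varphi:\mathbb R\to[0,1]$ supported in $[-\frac34,\frac34]$, nondecreasing on $(-\infty,\frac12]$, with positive derivative on $[-\frac12,\frac12]$. The function that reveals the next marker is
$$B=\sum_j[1-\psi(100n_j)]\,\varphi(\xi_j),\qquad n_j=\sum_{i<j}(1-\xi_i)_+^2.$$

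With $E$ and $\lambda$ evaluated at $(a/\delta,b/\delta)$, define the height $p$ by
$$o=1-\psi(D-1)(1-\lambda),\qquad Q=D-\gamma\psi(D)E+\gamma^2oB,\qquad p=1-\pi-\frac\gamma mQ.\tag{C.1}$$
Thus $o=1$ means that the next marker is unlocked.

Finally, for $q\ge0$ let $H(p,q)=p^2-(p^2-q)_+^2/p^2$ if $p>0$, and $H(p,q)=0$ if $p\le0$. Put
$$\zeta=(p-2p'+3\beta(u))_+,\qquad q=|b'|^2+\zeta^2,\qquad Z=\frac{|\xi_-|^2}m+\frac{|k_-|^2}{mm'}+2|a|^2.$$
The hard instance is
$$F=F_0+Z-Z',\qquad F_0=H(p,q)-H(p',q').\tag{C.2}$$

The formulas change sign when the players are exchanged. When $\beta(u)<1$, Lemma B.4(a) lets $x$ move $w$ along any tangent vector $v$, using a direction of norm $O(|v|)$. The same holds for $y$ when $\beta(u')<1$, since conjugation by $R(u)$ is an isometry of the skew-symmetric matrices. All estimates for $x$ therefore also apply to $y$.

**Step 2: Smoothness.** The functions $\pi$, $\Theta$ and $w$ are regular. At most one summand of $B$ is nonzero near any point, because $|\xi_j|\le3/4$ implies $n_{j+1}\ge1/16$. Hence $0\le B\le1$, and $B$ is $O(\sqrt m)$-regular by (A.1). The rescaled $E$ and $\lambda$ are $C\sqrt m$-regular.

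The functions $4\psi(2\xi_{j-1})-\eta_j$ depend on disjoint sets of variables and are $O(\sqrt m)$-regular. Indeed, in orthonormal coordinates $\eta_j$ has $m'$ partial derivatives of size $O(\sqrt{m/m'})$ and a tridiagonal Hessian with entries $O(m)$. So the vector $(d_j)$ is $C\sqrt m$-Lipschitz. Since $0\le d_j\le4$, it follows that $\nabla D$ is $Cm$-Lipschitz.

As $0\le D\le16m$, the function $D/m$ is $C$-regular. By (A.1), $\psi(D)$ and $\psi(D-1)$ are $C\sqrt m$-regular. Consequently $p$ is bounded and $C$-regular.

For $p>0$ we have
$$H_p=2p\min\{1,q/p^2\}^2,\qquad H_q=2(1-q/p^2)_+,\qquad0\le H\le\min\{p^2,2q\}.\tag{C.3}$$
We set $H_p=H_q=0$ for $p\le0$. The function $(p,v)\mapsto H(p,|v|^2)$ equals $2|v|^2-|v|^4/p^2$ for $|v|<p$, and $p_+^2$ elsewhere. It is $C^1$ with piecewise bounded second derivatives. Its derivative in $\zeta$ vanishes at $\zeta=0$, so the positive part in $\zeta$ creates no kink. All its arguments in (C.2) are bounded. Thus $\nabla F$ is $l_0$-Lipschitz for an absolute constant $l_0$.

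**Step 3: Best responses.** Regard $Q$ as a function of $D,B,E,\lambda$. Then $\partial_DQ=1+O(\gamma)\in[\frac12,2]$. Let $\bar p=1-\pi-\gamma^3B/m$ be the value of $p$ at $D=0$. It depends only on $\xi$, and
$$\bar p-2\gamma D/m\le p\le\bar p\le1.\tag{C.4}$$

Hence $F\le\bar p_+^2+Z$. Equality holds when all $\xi'_j=2$, $k'=0$ and $a'=0$, because then $D=0$, $p'\le-1$ and $\zeta\ge p_+$. By symmetry,
$$\Phi=\bar p_+^2+Z,\qquad\Psi=-(\bar p')_+^2-Z'.\tag{C.5}$$
In particular, $\min\Phi=\max\Psi=0$, both values are attained, and $F$ has a saddle point.

**Step 4: Gradients in the markers and keys.** Let $g=\sqrt m\,|\nabla_xF|$. Our goal in Steps 4 and 5 is
$$F-\Psi\le Cg^2.\tag{C.6}$$

Put $\Gamma=F_0+(p')_+^2\in[0,2]$. By (C.4) and (C.5), $F-\Psi\le Z+\Gamma+D'/m'$. Since $\sqrt{q'}\ge p'-2p$,
$$\Gamma\le H(p,q)+4\big(p'-\sqrt{q'}\big)_+^2\le17p_+^2.\tag{C.7}$$
Regarding $F_0$ as a function of $p,p',w,\beta(u),\beta(u')$, let
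$$P=\frac{\partial F_0}{\partial p}=H_p(p,q)+2\zeta H_q(p,q)+4\zeta'H_q(p',q'),\qquad P'=-\frac{\partial F_0}{\partial p'}.\tag{C.8}$$
Both are nonnegative and $O(1)$, and $P=0$ when $p\le0$.

*Markers.* Write $\partial_j=\partial/\partial\xi_j$. For fixed $\Theta$, the quantity $D$ is nondecreasing in $\xi_j$. Also $-32m/\theta\le\partial_\Theta D\le0$. Since $64\gamma/\theta\le1/2$,
$$-m\,\partial_jp\ge\tfrac12\psi'(\xi_j/2)+\gamma^3o\,\partial_jB.$$
We have $\partial_jB\ge0$ unless $\xi_j\in[\frac12,\frac34]$, and always $\partial_jB=O(1)$. For small $\gamma$, the right side is therefore nonnegative, and it is at least $c$ when $\xi_j\in[\frac12,1]$. Moreover $\partial_jp'\ge0$, since $\xi$ enters $p'$ only through $\Theta$. So all three terms on the right of
$$-\partial_jF=-P\,\partial_jp+P'\,\partial_jp'+2(\xi_j)_-/m$$
are nonnegative. This gives $|\xi_-|^2/m\le g^2$.

If $p>0$, then $\pi<1$, so there is a first $j$ with $\xi_j<1$. For this $j$ we have $n_j=0$, and hence $\partial_jB\ge c$ if $|\xi_j|\le\frac12$. Suppose that $o=1$. In each of the ranges $\xi_j\le-\frac12$, $|\xi_j|\le\frac12$ and $\frac12\le\xi_j<1$, we obtain $m|\partial_jF|\ge cP$. Thus
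$$o=1\quad\Longrightarrow\quad P\le Cg.\tag{C.9}$$

*Keys.* The keys $k$ enter $F_0$ only through $D'$, so
$$-\frac{\partial F}{\partial k_{ji}}=\frac{2\gamma}{m'}\,P'\,(\partial_{D'}Q')\,d_j'\,\frac{\partial\eta_j'}{\partial k_{ji}}+\frac{2(k_{ji})_-}{mm'}.$$
Both terms are nonnegative, which gives $|k_-|^2/(mm')\le g^2$.

If $d_j'>0$, there is a first $i$ with $k_{ji}<1$. Either $k_{ji}<-1$, or $\partial\eta'_j/\partial k_{ji}\ge c/m$. In both cases $|\partial F/\partial k_{ji}|\ge cP'd_j'/(mm')$. Summing the squares over $j$ gives
$$P'^2D'/m'\le Cg^2.\tag{C.10}$$

Finally, $\nabla_aF=4a+P\nabla_ap$ gives $|a|\le C(g+P)$. Hence $Z\le C(g^2+P^2)$, and (C.6) will follow from
$$P^2+\Gamma+D'/m'\le Cg^2.\tag{C.11}$$
The left side is $O(1)$, so (C.11) holds whenever $g\ge c$.

**Step 5: Gradients on the sphere.** We prove (C.11) by cases. Dots denote derivatives along a direction in $(a,u)$. If $\beta(u)<1$, there is a direction of norm $O(1)$, with $\dot a=0$, along which
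$$|b'|^2\text{ increases at rate at least }|b||b'|.\tag{C.12}$$

**Case 1: $\Theta\ge\theta$.** Here $D=D'=0$ and $o=1$, so $P\le Cg$ by (C.9). If $p\le0$ or $q\ge p^2/4$, then (C.3), (C.7) and (C.8) give $\Gamma\le CP^2$, and we are done.

Otherwise $p>0$ and $q<p^2/4$. Then $\beta(u)<1$, since $\beta(u)=1$ would give $\zeta\ge p+1$. Also $|b'|<\frac12$, so $|b|>1\ge p'$. It follows that $\Gamma=H(p,q)\le2q$, $H_q(p',q')=0$ and $H_q(p,q)\ge3/2$. By (C.8), $3\zeta\le P$.

Since $D$ and $D'$ vanish together with their gradients, $\dot p=\dot p'=0$. Along (C.12) we therefore have $\dot F\ge|b'|-O(\zeta)$. So $|b'|+\zeta\le Cg$, which proves (C.11).

In the remaining cases $\Theta<\theta$. Then $\beta(u)<1$, both $p$ and $p'$ equal $1-O(\theta)\ge0.9$, and $\zeta=\zeta'=0$ locally. By (C.3) and (C.8), $P=O(|b'|^4)$ and $P'=O(|b|^4)$.

We differentiate (C.1) using $|\nabla\beta|\le\delta_0$, $|\partial_\Theta D|\le8\sqrt{mD}/\theta$ and $\psi(D-1)\le\psi(D)=O(\sqrt D)$. Along any direction of norm $O(1)$,
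$$\dot p=\delta\psi(D)\langle\nabla E,(\dot a,\dot b)\rangle+O(\gamma\delta),\qquad\dot p'=O\big(\min\{\gamma,\sqrt{D'/m'}\}\big),\tag{C.13}$$
where $\nabla E$ is evaluated at $(a/\delta,b/\delta)$. Since $\min\{|b|^2,|b'|^2\}\le5/8$, we have $H_q(p,q)+H_q(p',q')\ge1/3$. Along (C.12), therefore,
$$\dot F\ge\tfrac13|b||b'|+P\dot p-P'\dot p'.\tag{C.14}$$

**Case 2: $\Theta<\theta$ and $|b'|\le\frac12$.** Here $|b|\ge1$ and $P'=2p'$, so $D'/m'\le Cg^2$ by (C.10). From (C.13) and (C.14),
$$\dot F\ge\tfrac14|b'|-O\big(\sqrt{D'/m'}\big).$$
Hence $|b'|\le Cg$. This proves (C.11), since $\Gamma\le2|b'|^2$ and $P=O(|b'|)$.

**Case 3: $\Theta<\theta$ and $|b|,|b'|\ge\frac12$.** Here (C.14) gives $\dot F\ge\frac1{12}-O(\gamma)$, so $g\ge c$.

**Case 4: $\Theta<\theta$ and $|b|\le\frac12$.** Here $|b'|\ge1$, so $P=2p$ and $H_q(p,q)=0$. If $o=1$, then $g\ge c$ by (C.9). Otherwise $D>1$ and $\lambda<1$. Thus $\psi(D)=1$, and Lemma B.3 gives $|\nabla W(a/\delta,b/\delta)|\ge c_1$.

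Since $|b'|\ge|b|$, every unit vector $(\dot a,\dot b)$ is induced by a direction in $(a,u)$ of norm $O(1)$. Along that direction,
$$\dot F=4\langle a,\dot a\rangle-4\Big(1-\frac{|b|^2}{p'^2}\Big)\langle b,\dot b\rangle+2p\delta\langle\nabla E,(\dot a,\dot b)\rangle+O(\gamma\delta+\gamma|b|^4).$$

Let $r=|(a,b)|$. The first two terms form a linear functional of norm at least $2r$. So there is a constant $C_1=O(1)$ such that $r\ge C_1\delta$ yields a direction with $\dot F\ge\delta$. If instead $r<C_1\delta$, then
$$\dot F=2\delta\,\langle\nabla W(a/\delta,b/\delta),(\dot a,\dot b)\rangle+O(\theta\delta).$$
For small $\theta$, this yields a direction with $\dot F\ge c_1\delta$. In both situations $g\ge c\sqrt m\,\delta=c\gamma$.

This proves (C.6). By symmetry, $F$ satisfies Assumption 2 with constants $c/m$ and $c/m'$.

**Step 6: One level per query.** The variables $a,a',u,u'$ already have levels. Set
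$$\text{level}(\xi_j)=jm'/8,\qquad\text{level}(k'_{ji})=(j-1)m'/8+i,$$
and define the levels of $\xi'$ and $k$ symmetrically.

Let $z\in\mathcal V_t$ with $1\le t\le T$. By Lemmas B.3(b) and B.4(b), $w\in\mathcal V_t$, and the functions $\beta(u),\beta(u'),\lambda,\lambda'$ vanish together with their gradients. At most $8t/m'$ of the markers $\xi_j$ are nonzero, and at most $8t/m$ of the $\xi'_j$. Hence
$$\Theta\le32T/(mm')\le\theta/4.\tag{C.15}$$
We check that the derivative of $F$ vanishes in every coordinate of level at least $t+2$.

*The variables $a,a',u,u'$.* Treat $w$ as a free variable in (C.2). Then the gradients of $F$ in $a$, $a'$ and $w$ lie in $\mathcal V_{t+1}$ by Lemma B.3(b). Lemma B.4(b) transfers this conclusion to $u$ and $u'$.

*A key $k'_{ji}$.* If $i\ge2$, then $k'_{j,i-1}=k'_{ji}=0$, so $\partial\eta_j/\partial k'_{ji}=0$. If $i=1$, then $j\ge2$ and $\xi_{j-1}=0$, so $d_j=0$.

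*A marker $\xi_j$.* Since $\xi_j=0$, only the term $o\,\partial_jB$ can contribute. If $\xi_{j-1}<\frac12$, then $n_j>\frac14$ and $\partial_jB=0$. Suppose that $\xi_{j-1}\ge\frac12$. The keys $k'_{ji}$ with $i\ge m'/8$ are zero, so $\eta_j\le1$. By (C.15), $d_j\ge2$. Then $D\ge4$ and $\lambda=0$, so $o=0$.

The same arguments apply to $k$ and $\xi'$. Hence $\nabla F(\mathcal V_t)\subseteq\mathcal V_{t+1}$.

**Step 7: Completing the proof.** On $\mathcal V_T$, (C.15) gives $\bar p,\bar p'\ge0.9$. By (C.5), $\Delta\ge1.62$ and $V\ge0.81$ there. On the other hand, $\Delta(0)\le2$ and $V(0)\le1.2$.

The substitution in Lemma B.1 preserves these quantities, as well as the smoothness and PŁ constants. So every deterministic algorithm making at most $T-1$ queries satisfies the two inequalities of Theorem 1 on some rotated copy of $F$.

Finally, replace $F(z)$ by $(l/l_0)s^2F(z/s)$, with $s>0$ chosen so that $\Delta(0)=\Delta_0$. This preserves the level structure. The new function is $l$-smooth and has PŁ constants $c_2l/m$ and $c_2l/m'$ for an absolute $c_2>0$. Take $m$ and $m'$ to be the largest multiples of 8 not exceeding $c_2\kappa_1$ and $c_2\kappa_2$. Then Assumptions 1 and 2 hold, and $T-1\ge c\kappa_1\kappa_2$ once $\kappa_1,\kappa_2\ge C$. $\square$

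## D Analysis of Proximal GDA

We prove Theorem 2.

**Step 1: The inner loop.** Fix $k$. The function $G$ is $3l$-smooth and $l$-strongly convex in $x$, and its minimizer in $x$ is 1-Lipschitz in $y$. Hence $d(y)=\min_xG(x,y)$ is $2l$-smooth. With $h=\nabla_xG$ and $g=\nabla_yG$, we also have $|g-\nabla d|\le|h|$.

Define
$$e_k=\Phi(x_k)-d(y_k),\qquad U(x,y)=\Phi(x_k)+G(x,y)-2d(y).$$
Then $U\ge0$ and $U(z_k)\le2e_k$. With $\alpha=1/(3l)$ and $\beta=1/(24l)$, one step changes $U$ by at most
$$-\alpha|h|^2-\beta|g|^2+2\beta|g||h|+\tfrac32l\alpha^2|h|^2+\tfrac72l\beta^2|g|^2\le-\frac{|g|^2+|h|^2}{70l},$$
where we used $2|g||h|\le|g|^2/2+2|h|^2$. Summing over the $\lceil1540\kappa_2\rceil$ steps shows that at $z_{k+1}$,
$$|g|^2+|h|^2\le\mu_2e_k/11.\tag{D.1}$$

**Step 2: The outer loop.** Let $s_k=l|x_{k+1}-x_k|^2$. The PŁ inequality in $y$, strong convexity in $x$ and (D.1) give
$$\Phi(x_{k+1})+s_k\le d(y_{k+1})+\frac{|h|^2}{2l}+\frac{|g|^2}{2\mu_2}\le\Phi(x_k)+\frac{e_k}{22}.$$
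Since $\nabla_xF(z_{k+1})=h-2l(x_{k+1}-x_k)$, (D.1) also gives $\rho_{k+1}\le4s_k+e_k/11$.

The same PŁ and strong convexity inequalities, applied at $z_k$, give $e_k\le\rho_k$. Moreover $e_0\le\Delta(z_0)$, and $\Phi(x_0)-\Phi(x)\le\Delta(z_0)$ for every $x$. Summing over $I=\lceil12\kappa_1\rceil$ outer iterations yields
$$\sum_{k=1}^I\rho_k\le4\Delta(z_0)+\frac3{11}\Big(\Delta(z_0)+\sum_{k=1}^I\rho_k\Big).$$
Hence $\sum_k\rho_k\le6\Delta(z_0)$, and $\min_k\rho_k\le\Delta(z_0)/(2\kappa_1)$. Assumption 2 gives $\Delta(z_k)\le\kappa_1\rho_k$, which completes the proof. $\square$

## E Literature Review

Yang, Kiyavash and He [16] proved linear convergence of deterministic AGDA on 2PŁ objectives with cubic dependence on the condition number. Das, Schölkopf and Muehlebach [6] and Cho and Yun [5] treated sampling without replacement. Chen, Yao and Luo [4] gave variance-reduced and accelerated methods. The lower bounds of [5] and of Ha [7] concern particular gradient descent ascent schemes.

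Our lower bound uses the zero-chain method of [13, 3]. The device of placing a chain of dual variables between consecutive primal coordinates comes from lower bounds for nonconvex-strongly concave problems [11, 21]. The closest results are those of Yue, Fang and Lin [18] for PŁ minimization and of Pan and Li [14] for one-sided PŁ minimax optimization. Neither setting requires global PŁ inequalities for two interacting players.

Lemma B.3 is related to recent hardness results for constrained nonconvex-nonconcave problems [1, 2], and takes its offset argument from [1]. Our application needs an unconstrained version in which the amplitude, the smoothness and the gradient lower bound are all independent of the number of queries. The sparsity in Lemma B.2 provides this independence.
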